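# Secure Aggregation for Clustered Federated Learning with Active Adversaries and No Honest Majority

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure aggregation for clustered federated learning reveals one gradient sum per cluster and hides who belongs to which cluster. This secrecy also lets a single deviating user overwrite the sums of all clusters. Information-theoretic defenses usually require additional honest users. We show that none are needed. With $N$ users, $T$ colluders and $D$ dropouts, the passive threshold $N-D\ge T+1$ suffices to enforce every constraint on the inputs. Except with arbitrarily small probability, either the server rejects or $a$ active users change the aggregate by a sum of $a$ legal inputs. The general construction has exponential cost. For the constraint that each user joins one cluster, a rank test gives the guarantee with an additive overhead of order $\sqrt d$ in the model size $d$, and keeps the sizes of occupied clusters hidden. In a more restricted setting, attacks by any number of users can also be corrected. In contrast, zero error against $A$ active users is possible exactly when $N-D\ge 2T+A+1$.**

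***Index Terms*—Clustered federated learning, secure aggregation, active adversaries, input validation, information-theoretic security.**

## I. Introduction

Clustered federated learning (FL) trains $K$ models, each serving a group of users with similar data [2]. A user selects one model and contributes a gradient to it. Both the gradient and the selection are sensitive. Sami and Güler [1] gave single-server secure aggregation (SA) protocols that protect both, provided that everyone follows the protocol.

Because the selection is hidden, a deviating user can write to all $K$ clusters at once, or alter the recovery of the sums. No protocol can stop a user from choosing a bad but legal input. The natural goal is therefore that $a$ deviating users do no more than $a$ legal inputs could do. In particular, they should reach at most $a$ clusters.

Active adversaries are left open in [1], which suggests verifiable secret sharing together with Reed–Solomon decoding, at a price of $2A$ additional survivors for $A$ active users. Some price appears unavoidable. The usual information-theoretic approach fixes each input by the shares of the honest survivors and then checks it. Since any $T$ users must learn nothing about that input, this requires $N-D-A>T$. We ask:

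- *Can active users be confined to legal inputs, without cryptographic assumptions, by a protocol that needs no more users than passive aggregation does?*

The answer is yes, even if all $T$ colluders are active and outnumber the honest users. Our protocols never check an individual input. The honest users add private randomness whose sum has a structure that the others cannot remove. The server tests this structure on the aggregate, which constrains the *total* contribution of every coalition. Our contributions are as follows:

- We enforce every input constraint at the threshold $N-D\ge T+1$, in two rounds and with perfect privacy.
- For the one-cluster constraint, we give a four-round protocol with the same threshold. Its communication is $1+o(1)$ times that of the passive gradient-sharing protocol of [1] as $d\to\infty$, and users may drop out in any round.
- If cluster sizes are released, honest users stay online, and the server colludes only after the protocol, we guarantee an output against any number of active users at polynomial cost.
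- We prove that zero error raises the threshold to exactly $2T+A+1$. For $A=T$, allowing any positive error thus lowers it from $3T+1$ to $T+1$.

## II. Related Works

SA for FL originates in [3]. Its information-theoretic limits under passive adversaries are studied in [4]–[6]. The condition $N-D>T$ is already necessary in the passive two-round model of [4].

The Byzantine-resilient protocols of [7], [8] use computational commitments and need $N-D\ge 2T+2A+1$. The information-theoretic protocol of [9] multiplies shared values and needs an honest majority. These works also filter suspicious gradients, which is a different task from ours. EBS-CFL [10] combines such filtering with hidden cluster identities. Input constraints are enforced under computational assumptions in [11]. Proofs on secret-shared data [12], [13] enforce them unconditionally when the verifiers, or a majority of them, are honest.

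The closest works are those of Broadbent and Tapp [15] and Broadbent, Jeffery and Tapp [16]. They obtain unconditionally secure voting against any number of cheaters, using simultaneous broadcast. We owe to them the principle that cheaters cannot cancel unknown honest randomness. Their protocols publish the tallies and exclude negative votes. Without separate authorities, any voter can force an abort, and dropouts are not handled. Here the tallies are the cluster sizes, which [1] hides, and the constraint is not a system of inequalities on the output.

Our first two frameworks use additive randomized encodings in the sense of Halevi et al. [17], where ranks of random matrices serve to encode capped sums. We also use Freivalds' random test [18] and the randomization of tampered outputs from [19]. Our third framework builds on dispute resolution and power-sum reservation in dining-cryptographers networks [20]–[22].

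**Organization.** Section III gives the model, Section IV the frameworks, and Section V the results. Sections VI and VII discuss limitations and conclude. We write $[N]=\{1,\dots,N\}$, and $\mathbf e_k$ for a unit vector.

## III. Problem Formulation

**Clustered FL.** A server and $N$ users communicate in synchronous rounds over private pairwise links, with no trusted setup. Let $\mathbb F=\mathbb F_q$ with $q>N$. User $i$ holds an input $\mathbf x_i$ from a public set $\mathcal X\subseteq\mathbb F^M$ of *legal inputs*, where $\mathbf 0\in\mathcal X$. Define
$$a\mathcal X=\{\mathbf y_1+\dots+\mathbf y_a:\mathbf y_j\in\mathcal X\},\qquad 0\mathcal X=\{\mathbf 0\}.$$
These sets grow with $a$.

In clustered FL, user $i$ has a cluster identity $c_i\in[K]$ and a gradient $\mathbf g_i\in\mathbb F^d$, and $\mathbf x_i=\mathbf e_{c_i}\otimes\mathbf g_i$. We denote this legal set by $\mathcal X_{\rm cl}$. Then $a\mathcal X_{\rm cl}$ consists of the vectors in which at most $a$ of the $K$ blocks are nonzero.

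**Threat model.** The server follows the protocol but may collude with a fixed set $\mathcal T$ of at most $T$ users. A subset $\mathcal A\subseteq\mathcal T$ of at most $A\le T$ users is *active* and deviates arbitrarily. The adversary is computationally unbounded and may speak last in each round. It also chooses up to $D$ users who drop out, and when they do so. Late messages of dropped users may still reach the server.

**Validated secure aggregation.** The server either rejects, or outputs a set $\mathcal U$ of included users and a vector $\hat{\mathbf S}$. A protocol has *error $\delta$* and *leakage $\epsilon$* if the following hold for all inputs.

1. *Correctness.* If nobody deviates, then with probability at least $1-\delta$ the server accepts, $\mathcal U$ contains all users who did not drop out, and $\hat{\mathbf S}=\sum_{i\in\mathcal U}\mathbf x_i$.
2. *Validity.* If the adversary acts on the joint view of $\mathcal A$, and $|\mathcal A|=a$, then
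$$\Pr\Big[\text{the server accepts and }\hat{\mathbf S}-\sum_{i\in\mathcal U\setminus\mathcal A}\mathbf x_i\notin a\mathcal X\Big]\le\delta. \tag{1}$$
3. *Privacy.* If the adversary acts on the joint view of $\mathcal T$ and the server, that view can be simulated within total variation distance $\epsilon$. The simulator knows the inputs of $\mathcal T$, chooses $\mathcal U$, and then receives only $\sum_{i\in\mathcal U\setminus\mathcal T}\mathbf x_i$.

Validity protects the server, so in (1) the server does not share its view with the attackers. Any user who helps them during the protocol counts as active. The bound uses their actual number $a$, which the protocol need not know. Privacy with $\epsilon=0$ implies the mutual-information condition of [1].

## IV. Validated Secure Aggregation

Let $P=N-D-T\ge1$. The first two frameworks use the ramp sharing behind the CSGS protocol of [1]. Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F$. To *share* a vector, a user pads it with zeros and splits it into $P$ shards $\mathbf y_l$. It then sends user $j$ the value at $\alpha_j$ of
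$$\sum_{l=1}^{P}\alpha^{l-1}\mathbf y_l+\sum_{l=1}^{T}\alpha^{P+l-1}\mathbf n_l ,$$
where the $\mathbf n_l$ are fresh and uniform. Scalars and matrices are shared as vectors.

All sharing occurs in round 1. A user reports to the server after sending all its shares, and the server announces the set $\mathcal U$ of users who reported. Missing shares are read as zero.

To *open* a public linear combination of vectors shared by $\mathcal U$, each user sends the server that combination of its shares. The server interpolates from the $N-D$ respondents of smallest index. It rejects if fewer than $N-D$ users report or respond.

### A. Flagged Noise Validation (FNV)

This framework handles any $\mathcal X$. Let $\lambda(\mathbf u)=\min\{a:\mathbf u\in a\mathcal X\}$, with $\lambda(\mathbf u)=\infty$ if there is no such $a$. The function $\lambda$ is subadditive. Set
$$\Gamma=q^M,\qquad \eta=\frac1{4\Gamma^N},\qquad \theta=\frac{\eta^N}{20},\qquad R=\Big\lceil\Big(\frac{2\Gamma}{\theta\delta}\Big)^2\Big\rceil .$$
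Let $\rho$ be the distribution on $\mathbb F^M$ proportional to $\eta^{\lambda(\mathbf u)}$, and let $\rho_j$ be its $j$-fold convolution.

**Round 1.** User $i$ draws $R$ independent pairs $(\mathbf u,\phi)\in\mathbb F^M\times\mathbb F$ as follows. It draws $\mathbf u\sim\rho$ and declares the draw *quiet* with probability
$$\eta\,\rho(\mathbf u-\mathbf x_i)/\rho(\mathbf u). \tag{2}$$
This is at most $1$, because $\lambda(\mathbf u)\le\lambda(\mathbf u-\mathbf x_i)+1$. The flag $\phi$ is $0$ for a quiet draw and uniform otherwise. The user shares $\mathbf x_i$ and the $R$ pairs.

**Round 2.** The sums over $\mathcal U$ are opened, giving $\hat{\mathbf S}$ and pairs $(\hat{\mathbf u}_r,\hat\phi_r)$ for $r\in[R]$. With $\chi(\phi)=\mathbb 1[\phi=0]-\mathbb 1[\phi=1]$, the server computes
$$\hat\beta(\mathbf v)=\frac1R\sum_r\mathbb 1[\hat{\mathbf u}_r=\mathbf v],\qquad \hat\gamma(\mathbf v)=\frac1R\sum_r\mathbb 1[\hat{\mathbf u}_r=\mathbf v]\,\chi(\hat\phi_r). \tag{3}$$
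It accepts if
$$\|\hat\beta-\rho_{|\mathcal U|}\|_1\le\theta\quad\text{and}\quad\|\hat\gamma-\eta^{|\mathcal U|}\rho_{|\mathcal U|}(\cdot-\hat{\mathbf S})\|_1\le\theta. \tag{4}$$

**Remark 1.** *To shift the sum by $\mathbf z$ and pass the second test, $a$ users must contribute the noise value $\mathbf z$ with frequency about $\eta^a$. The first test allows only about $\eta^{\lambda(\mathbf z)}$. This forces $\lambda(\mathbf z)\le a$.*

### B. Rank-Audited Clustered Aggregation (RACA)

This framework handles $\mathcal X_{\rm cl}$. It uses the fact that the rank of a diagonal matrix counts its nonzero entries.

Arrange $\mathbf g_i$ as a zero-padded $m\times m'$ matrix $\mathbf G_i$, where $P$ divides $m$ and $m'=\lceil d/m\rceil$. Put $\mathbf v_i=\mathbf e_{c_i}$ if $\mathbf g_i\ne\mathbf 0$, and $\mathbf v_i=\mathbf 0$ otherwise. Block $k$ of $\mathbf x_i$ is then $v_{ik}\mathbf G_i$. With $\ell=N+2$, user $i$ draws independent uniform
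$$\mathbf u_i,\mathbf w_i\in\mathbb F^\ell,\qquad \mathbf s_i,\boldsymbol\kappa_i\in\mathbb F^m,\qquad\sigma_i\in\mathbb F,\qquad\mathbf Q_i\in\mathbb F^{(K+\ell)\times(K+\ell)}.$$
For $h\in\mathbb F$, it defines
$$\mathbf E_i(h)=\begin{bmatrix}\mathbf v_i\\ \mathbf u_i\end{bmatrix}\begin{bmatrix}h\mathbf v_i\\ \mathbf w_i\end{bmatrix}^{\mathrm T}=\mathbf E_i^0+h\mathbf E_i^1. \tag{5}$$
This matrix has rank at most one, and its upper left $K\times K$ block is $\operatorname{diag}(h\mathbf v_i)$.

**Round 1.** User $i$ shares each of the following:

- the columns of $v_{ik}\mathbf G_i$ for $k\in[K]$, and the vector $\mathbf s_i$;
- the $m'$ entries of $\boldsymbol\kappa_i^{\mathrm T}\mathbf G_i$, and the scalar $\boldsymbol\kappa_i^{\mathrm T}\mathbf s_i+\sigma_i$;
- the matrices $\mathbf E_i^0-\sigma_i\mathbf Q_i$, $\mathbf E_i^1$ and $\mathbf Q_i$, together with $s_{ij}\mathbf E_i^1$ and $\kappa_{ij}\mathbf Q_i$ for $j\in[m]$.

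**Round 2.** The sums $\sum_{i\in\mathcal U}v_{ik}\mathbf G_i$ are opened, giving the blocks $\hat{\mathbf S}_k$.

**Round 3.** The server announces fresh uniform vectors $\mathbf r\in\mathbb F^{m'}$ and $\mathbf p\in\mathbb F^m$. For each $i\in\mathcal U$, the users open
$$\mathbf t_i=\mathbf G_i\mathbf r+\mathbf s_i,\qquad \tau_i=(\boldsymbol\kappa_i^{\mathrm T}\mathbf G_i)\mathbf r+(\boldsymbol\kappa_i^{\mathrm T}\mathbf s_i+\sigma_i)=\boldsymbol\kappa_i^{\mathrm T}\mathbf t_i+\sigma_i, \tag{6}$$
using $\mathbf G_i=\sum_kv_{ik}\mathbf G_i$. Let $(\hat{\mathbf t}_i,\hat\tau_i)$ denote the results.

**Round 4.** The server announces these results. The users open $\sum_{i\in\mathcal U}\boldsymbol\Lambda_i$, where
$$\boldsymbol\Lambda_i=\mathbf E_i\big(\mathbf p^{\mathrm T}(\hat{\mathbf t}_i-\mathbf s_i)\big)+(\hat\tau_i-\boldsymbol\kappa_i^{\mathrm T}\hat{\mathbf t}_i-\sigma_i)\,\mathbf Q_i . \tag{7}$$
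Expanding (7) gives a linear combination of the shared matrices with public coefficients. Let $\hat{\mathbf E}$ be the result of this opening. The server accepts if
$$\operatorname{rank}\hat{\mathbf E}\le|\mathcal U|\quad\text{and}\quad\text{the upper left block of }\hat{\mathbf E}\text{ is }\operatorname{diag}(\mathbf p^{\mathrm T}\hat{\mathbf S}_k\mathbf r)_{k\in[K]}. \tag{8}$$

**Remark 2.** *Rounds 3 and 4 evaluate (5) at the sketch $h_i=\mathbf p^{\mathrm T}\mathbf G_i\mathbf r$, even if user $i$ left before the challenge was drawn. Tampering with (6) could expose $c_i$. The last term of (7) prevents this by turning the result into uniform noise.*

### C. Traceable Token Aggregation (TTA)

This framework corrects attacks and bounds their magnitude. It assumes $D=0$ and releases the cluster sizes. The legal set $\mathcal X_B$ consists of $\mathbf 0$ and all $(\mathbf e_c,\mathbf e_c\otimes\mathbf g)$ with $\mathbf g\in\{-B,\dots,B\}^d$.

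**Tokens.** Represent an input with counts $n_k$ and entries $g_{kj}$ by $Y=2Bd+1$ tokens. It has $y_k=n_k$ tokens of type $k$, and $y_{kj}^{\pm}=Bn_k\pm g_{kj}$ tokens of type $(k,j,\pm)$. Any remaining tokens are blank. There are $J=K(2d+1)+1$ types, and the histogram $\mathbf y$ satisfies
$$y_{kj}^++y_{kj}^-=2By_k\qquad\text{for all }k,j. \tag{9}$$
A histogram is decoded linearly by $n_k=y_k$ and $g_{kj}=y_{kj}^+-By_k$.

**Masked sums and tracing.** The server maintains a public graph on the users, which is initially complete. To sum messages $\mathbf m_i$ from a vector space $\mathbb V$ within a connected component, one endpoint of each edge sends the other a fresh uniform key $\mathbf k_{ij}=-\mathbf k_{ji}\in\mathbb V$. User $i$ sends the server $\tilde{\mathbf m}_i=\mathbf m_i+\sum_j\mathbf k_{ij}$. Missing or malformed values are read as zero.

To *trace* with a linear functional $\psi$ that is nonzero on the total, the server announces $\psi$, and each user reports its values $\psi(\mathbf k_{ij})$. The server deletes every edge with conflicting reports. It expels every user whose reports do not sum to $\psi(\tilde{\mathbf m}_i)$. Something is removed, since otherwise $\psi$ would vanish on the total.

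**Attempts.** Let $\boldsymbol\nu(\omega)=(1,\omega,\dots,\omega^{4NY-1})^{\mathrm T}$. Each unfinished component $\mathcal C$ makes the following attempt with fresh randomness.

1. *Registration.* Each user draws a uniform identifier $\omega\in\mathbb F$ for each of its tokens, and enters $\sum\boldsymbol\nu(\omega)$ into a masked sum. Registration succeeds if the total is $\sum_{\omega\in\Omega}\boldsymbol\nu(\omega)$ for a set $\Omega$ of size $|\mathcal C|Y$.
2. *Disclosure.* If registration fails, everyone discloses its identifiers and keys to the server. Edges with conflicting keys are deleted. A user is expelled if its disclosure contradicts its message or contains an identifier that is disclosed twice. One of these must occur, and the attempt ends.
3. *Submission.* Otherwise each user enters $\sum\boldsymbol\nu(\omega)\mathbf e_{\mathrm{type}(\omega)}^{\mathrm T}$ into a masked sum. Here $\mathbb V$ is the space of $4NY\times J$ matrices whose first row satisfies (9).
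   - (a) If a column of the total lies outside $\operatorname{span}\boldsymbol\nu(\Omega)$, the server traces with a functional of that column that vanishes on this span.
   - (b) Otherwise the total is $\sum_{\omega\in\Omega}\boldsymbol\nu(\omega)\mathbf c_\omega^{\mathrm T}$ for unique vectors $\mathbf c_\omega$. If some $\mathbf c_\omega$ is not a unit vector, the server traces the *registration* sum. It uses a functional that is $1$ on this $\boldsymbol\nu(\omega)$ and $0$ on the rest of $\boldsymbol\nu(\Omega)$.
   - (c) Otherwise $\mathcal C$ finishes with the histogram $\sum_\omega\mathbf c_\omega$.

When all components have finished, the server outputs the decoded sum of their histograms.

**TABLE I. Comparison of the frameworks.**

| Framework | Constraint enforced | Threshold | Response to attack | Symbols sent per user |
|---|---|---|---|---|
| CSGS [1], with $P=KL$ | none | $N-D\ge T+P$ | none | $NKd/P$ |
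| FNV | any | $N-D\ge T+1$ | rejects | exponential |
| RACA | one cluster | $N-D\ge T+P$, any $P\ge1$ | rejects | $(1+o(1))NKd/P$ |
| TTA | one cluster, bounded entries | $N\ge T+1$, $D=0$ | corrects | polynomial |

## V. Theoretical Analysis

We first show that the passive threshold suffices for every constraint.

**Theorem 1.** *Let $N-D\ge T+1$ and $A=T$. For every legal set $\mathcal X$ and every $\delta>0$, FNV has error at most $\delta$ and leakage $0$.*

*Proof.* See Appendix B. □

For clustered FL, the guarantee comes at vanishing relative cost. Let
$$\mathcal O=\{c_i:i\in\mathcal U\setminus\mathcal T,\ \mathbf g_i\neq\mathbf 0\}$$
be the set of clusters occupied by honest users.

**Theorem 2.** *Let $P=N-D-T\ge1$ and $A=T$. RACA is always correct when nobody deviates, and has error at most $2(N+1)/q$ for $\mathcal X_{\rm cl}$. Its leakage is at most $(2N+1)/q$ when the simulator also receives $\mathcal O$. For $d\ge P(N+K)^2$ and a suitable $m$, the number of symbols sent by each user is*
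$$\frac{NKd}{P}+O\Big(N(N+K)\sqrt{d/P}\Big).$$

*Proof.* (Communication) Put $\mu=(N+K)\sqrt{d/P}$ and $m=P\lceil\sqrt{d/P}/(N+K)\rceil$. Then $m=\Theta(\sqrt{dP}/(N+K))$ and $m'=O(\mu)$. In round 1, a user sends each of the other $N-1$ users
$$\frac{Kmm'+m}{P}+m'+1+(2m+3)\Big\lceil\frac{(K+\ell)^2}{P}\Big\rceil=\frac{Kd}{P}+O(\mu)$$
symbols. Round 2 costs $Kd/P+O(\mu)$. The remaining openings and the server's announcements cost $O(N\mu)$.

(Error and leakage) See Appendix C. □

**Remark 3.** *The set $\mathcal O$ is the set of nonzero blocks of the honest sum, unless the nonzero honest gradients of some cluster cancel in all $d$ coordinates. Outside that case it gives no extra information. Grouping coordinates into symbols of $\mathbb F_{q^e}$ replaces $q$ by $q^e$ in both bounds and keeps the leading cost.*

For example, take $N=100$, $D=10$, $T=A=85$, $K=20$ and $d=10^8$. Validation then adds less than $0.5\%$ to the cost $NKd/P$.

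For TTA, privacy holds under *delayed collusion*. This means that the active users act on their own views, and that the server and $\mathcal T$ pool their views afterwards.

**Theorem 3.** *Let $D=0$ and $1\le A=T\le N-1$, let $q>2BNY$ be prime, and put $\delta=(J+4)N^4Y^2/q$. TTA never rejects. With probability at least $1-\delta$, it includes every user outside $\mathcal A$ and*
$$\hat{\mathbf S}-\sum_{i\notin\mathcal A}\mathbf x_i\in|\mathcal A|\,\mathcal X_B .$$
*Its leakage under delayed collusion is at most $\delta$, and each user sends $O(N^4JY)$ symbols.*

*Proof.* (Communication) A failed attempt removes a vertex or an edge, so a user takes part in at most $N^2$ attempts. In each it sends $O(N)$ objects of size $O(NYJ)$.

(Error and leakage) See Appendix D. □

Finally, we show that a positive error is essential. With zero error, validated aggregation needs as many users as general secure computation.

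**Theorem 4.** *Let $1\le A\le T$, $N-D\ge3$ and $(A+1)\mathcal X\ne A\mathcal X$. For $\mathcal X_{\rm cl}$, the last condition means $K>A$. A finite protocol with $\delta=\epsilon=0$ exists if and only if $N-D\ge2T+A+1$.*

*Proof.* (Achievability) By [14], $N$ parties with private links can compute any function with perfect security and guaranteed output against $t_a$ active, $t_p$ further passive, and $t_f$ further crashing parties, whenever $3t_a+2t_p+t_f<N$. Take $(t_a,t_p,t_f)=(A,T-A,D)$. The users compute the set of those who supplied a legal input, and the sum of these inputs. They forward the result to the server, which takes the majority. This is correct because $N-D-A>A$.

(Converse) Suppose $N-D\le2T+A$. Let $D$ users hold $\mathbf 0$ and drop out at the start. Put $a=\max\{1,N-D-2T\}\le A$. Split the other users into sets $\mathcal A,\mathcal P,\mathcal Q$ with
$$|\mathcal A|=a,\qquad a\le|\mathcal P|\le T,\qquad1\le|\mathcal Q|\le T.$$
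Equality of $(a+1)\mathcal X$ and $a\mathcal X$ would persist for all larger $a$. Hence there are legal $\mathbf y_1,\dots,\mathbf y_{a+1}$ whose sum $\mathbf y$ is outside $a\mathcal X$.

Fix an execution $\mathsf E_0$ of positive probability, with no deviations, in which $a$ users of $\mathcal P$ hold $\mathbf y_1,\dots,\mathbf y_a$, one user of $\mathcal Q$ holds $\mathbf y_{a+1}$, and all others hold $\mathbf 0$. The server outputs $\mathbf y$. Perfect privacy gives two more executions of positive probability:

- In $\mathsf E_1$, the inputs $\mathbf y_1,\dots,\mathbf y_a$ are moved to $\mathcal A$, and the server and $\mathcal Q$ have the same view as in $\mathsf E_0$.
- In $\mathsf E_2$, the input $\mathbf y_{a+1}$ is moved to $\mathcal A$ instead, and the server and $\mathcal P$ have the same view as in $\mathsf E_0$.

The server's view and all messages between $\mathcal P$ and $\mathcal Q$ agree in the three executions.

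Now let all honest inputs be $\mathbf 0$. Let $\mathcal A$ replay its messages from $\mathsf E_1$ to $\mathcal P$, from $\mathsf E_2$ to $\mathcal Q$, and from $\mathsf E_0$ to the server. With positive probability, $\mathcal P$, $\mathcal Q$ and the server draw their coins from $\mathsf E_1$, $\mathsf E_2$ and $\mathsf E_0$, respectively. By induction on the rounds, each then has its view from that execution. The server outputs $\mathbf y\notin a\mathcal X$, contradicting (1). □

**Remark 4.** *The converse only permutes inputs. It therefore holds even if the protocol may reveal the entire multiset of honest inputs, and for any amount of communication.*

## VI. Discussion

No single framework achieves all of the guarantees above.

FNV and RACA detect attacks but do not identify the attackers, so one active user can force a rejection. RACA limits which clusters are affected, but not the magnitude of the change, and its guarantee is informative when $a<K$. FNV enforces any norm bound as well, but its cost makes it a feasibility result. TTA guarantees an output, but releases cluster sizes and requires $D=0$ and delayed collusion. All three assume that the server follows the protocol.

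We do not know whether the dependence on $\mathcal O$ in Theorem 2 can be removed at polynomial cost. We also do not know whether correction against any number of active users is possible when the cluster sizes stay hidden.

## VII. Conclusions

Active users can be confined to legal inputs at the threshold of passive secure aggregation, without cryptographic assumptions. For the constraint that defines clustered FL, this also leaves the leading communication cost unchanged. If zero error is required, the threshold rises to that of general secure computation.

## Appendix A: Openings Under Attack

Let $\mathcal B$ be a set of at most $T$ users who behave arbitrarily. Fix $T$ evaluation points that include those of $\mathcal B$. Let $\Xi$ be the values at these points of all polynomials dealt by users outside $\mathcal B$. The *honest part* of an opening is the contribution of the dealers outside $\mathcal B$ to the prescribed combination.

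**Lemma 1.**

*(a) $\Xi$ is uniform and independent of the vectors shared by users outside $\mathcal B$.*

*(b) The result of an opening is its honest part plus a shift. The shift is determined by the coefficients, the set of respondents, and the messages sent and received by $\mathcal B$.*

*(c) The opening message of every user outside $\mathcal B$ is determined by the honest part, $\Xi$, the coefficients, and the shares dealt by $\mathcal B$.*

*Proof.* On any $T$ evaluation points, the matrix $(\alpha_j^{P+l-1})_{j,\,l\in[T]}$ is invertible. This gives (a).

Let $f$ be the prescribed combination of the polynomials dealt from outside $\mathcal B$. Its first $P$ coefficients form the honest part, and $\Xi$ then determines the others. A user $j\notin\mathcal B$ sends $f(\alpha_j)$ plus a combination of shares dealt by $\mathcal B$. This gives (c).

For every respondent $j$, inside or outside $\mathcal B$, the difference between its message and $f(\alpha_j)$ is known to $\mathcal B$. Interpolation is linear, which gives (b). □

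We apply the lemma with $\mathcal B=\mathcal A$ for validity and $\mathcal B=\mathcal T$ for privacy. By (a), the set $\mathcal U$ is chosen independently of the vectors shared from outside $\mathcal B$, and we condition on it. In Appendices B and C, write
$$\mathcal H=\mathcal U\setminus\mathcal B,\quad n=|\mathcal H|\ge1,\quad b=|\mathcal U|-n,\quad\mathbf S=\sum_{i\in\mathcal H}\mathbf x_i,\quad\mathbf z=\hat{\mathbf S}-\mathbf S.$$
For validity, it suffices to show $\mathbf z\in b\mathcal X$, since $b\le a$. For privacy, by (a) and (c), it suffices to simulate the honest parts of the successive openings.

## Appendix B: Proof of Theorem 1

**Privacy.** By (2), a draw of user $i$ equals $\mathbf u$ and is quiet with probability $\eta\rho(\mathbf u-\mathbf x_i)$. Hence the $n$ honest draws sum to $\mathbf u$ and are all quiet with probability $\eta^n\rho_n(\mathbf u-\mathbf S)$. If some draw is not quiet, the sum of the flags is uniform. The honest part of each pair therefore has the law
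$$\Pr[\mathbf u,\phi]=\frac{\rho_n(\mathbf u)}q+\eta^n\rho_n(\mathbf u-\mathbf S)\Big(\mathbb 1[\phi=0]-\frac1q\Big). \tag{10}$$
The pairs are independent, and (10) depends only on $n$ and $\mathbf S$. The simulation is thus perfect.

**Correctness and validity.** By Lemma 1, the shift $\mathbf z$ and the shifts $(\mathbf u_r^*,\phi_r^*)$ of the pairs are independent of the honest draws. Condition on these shifts. Define $\beta^*$ and $\gamma^*$ by applying (3) to the pairs $(\mathbf u^*_r,\phi^*_r)$. Then $\gamma^*\le\beta^*$ pointwise. Since $\sum_\phi\chi(\phi)=0$, (10) gives
$$\mathbb E\hat\beta=\rho_n*\beta^*,\qquad\mathbb E\hat\gamma=\eta^n\rho_n(\cdot-\mathbf S)*\gamma^*.$$

Each value of $\hat\beta$ or $\hat\gamma$ has variance at most $1/R$. Each function thus has expected $\ell_1$ distance at most $\Gamma/\sqrt R$ from its mean. By Markov's inequality, both distances are at most $\theta$, except with probability $2\Gamma/(\theta\sqrt R)\le\delta$. When nobody deviates, the means are the targets in (4). This proves correctness.

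Suppose that both distances are at most $\theta$ and that the server accepts. Since $\rho_{|\mathcal U|}=\rho_n*\rho_b$,
$$\|\rho_n*(\beta^*-\rho_b)\|_1\le2\theta,\qquad\|\rho_n*(\gamma^*-\eta^b\rho_b(\cdot-\mathbf z))\|_1\le2\theta\eta^{-n}.$$
For $j\le N$, we have $\rho_j(\mathbf 0)\ge(1+\Gamma\eta)^{-N}\ge1-N\Gamma\eta\ge3/4$. Consequently $\|\rho_n*f\|_1\ge\|f\|_1/2$ for every function $f$. Evaluating at $\mathbf z$ gives
$$\tfrac34\eta^b-4\theta\eta^{-n}\le\gamma^*(\mathbf z)\le\beta^*(\mathbf z)\le\rho_b(\mathbf z)+4\theta. \tag{11}$$

If $\mathbf z\notin b\mathcal X$, then $\rho(\mathbf u)\le\eta^{\lambda(\mathbf u)}$ and subadditivity give $\rho_b(\mathbf z)\le\Gamma^b\eta^{b+1}\le\eta^b/4$. Also $4\theta+4\theta\eta^{-n}\le\frac25\eta^b$, because $n+b\le N$. Then (11) implies $\frac34\le\frac14+\frac25$, which is false. Hence $\mathbf z\in b\mathcal X$. □

## Appendix C: Proof of Theorem 2

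The next lemma shows that a sum of the matrices (5) hides its individual terms.

**Lemma 2.** *Fix $\mathbf V,\mathbf V'\in\mathbb F^{K\times n}$, and let $\mathbf U,\mathbf W\in\mathbb F^{\ell\times n}$ be independent and uniform. For given dimensions, the law of*
$$\begin{bmatrix}\mathbf V\\ \mathbf U\end{bmatrix}\begin{bmatrix}\mathbf V'\\ \mathbf W\end{bmatrix}^{\mathrm T}$$
*depends only on the column spaces of $\mathbf V$ and $\mathbf V'$ and on $\boldsymbol\Delta=\mathbf V\mathbf V'^{\mathrm T}$.*

*Proof.* Put $\mathbf F=\mathbf V'^{\mathrm T}$. The given data determine $\ker\mathbf F$, $\operatorname{im}\mathbf V$ and $\boldsymbol\Delta=\mathbf V\mathbf F$. Using only these, choose:

- vectors $\mathbf a_j$ such that the $\boldsymbol\Delta\mathbf a_j$ form a basis of $\operatorname{im}\boldsymbol\Delta$;
- vectors $\mathbf b_j$ that extend a basis of $\ker\mathbf F$ to a basis of $\ker\boldsymbol\Delta$;
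- vectors $\mathbf c_j$ that extend the $\boldsymbol\Delta\mathbf a_j$ to a basis of $\operatorname{im}\mathbf V$.

The vectors $\mathbf F\mathbf b_j$ are independent and lie in $\ker\mathbf V$. Extend them to a basis of $\ker\mathbf V$. Then append the vectors $\mathbf F\mathbf a_j$ and one preimage under $\mathbf V$ of each $\mathbf c_j$. This gives a basis of $\mathbb F^n$.

The map $\mathbf V$ sends these three groups of vectors to $\mathbf 0$, $\boldsymbol\Delta\mathbf a_j$ and $\mathbf c_j$, respectively. The map $\mathbf F$ is determined by its kernel and its values on the $\mathbf a_j$ and $\mathbf b_j$, which are basis vectors. So in this basis, the matrices of both maps depend only on the given data.

Any other pair with the same data therefore equals $(\mathbf V\mathbf C,\mathbf V'\mathbf C^{-\mathrm T})$ for some invertible $\mathbf C$. Replacing $(\mathbf U,\mathbf W)$ by $(\mathbf U\mathbf C,\mathbf W\mathbf C^{-\mathrm T})$ preserves their law and makes the two products equal. □

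The following lemma shows that the honest terms leave no spare rank for the adversary.

**Lemma 3.** *Let $n+b\le N$. Fix the $\mathbf v_i$, the $h_i$, and a matrix $\mathbf Z$ of rank at least $b+1$. Over the choice of the $\mathbf u_i$ and $\mathbf w_i$,*
$$\Pr\Big[\operatorname{rank}\Big(\mathbf Z+\sum_{i=1}^n\mathbf E_i(h_i)\Big)\le n+b\Big]\le\frac{2n}q.$$

*Proof.* Add the terms one at a time. Adding an outer product raises the rank by one if its left factor is outside the current column space and its right factor is outside the current row space.

Suppose the current rank is at most $N+1$. The projections of these two spaces onto the last $\ell=N+2$ coordinates are then proper subspaces. They contain $\mathbf u_i$ and $\mathbf w_i$, respectively, with probability at most $1/q$ each. So the rank rises except with probability $2/q$.

If the current rank is at least $N+2$, the next rank is at least $N+1$. Hence, except with probability $2n/q$, the rank after $j$ steps is at least $\min\{b+1+j,N+1\}$ for all $j\le n$. □

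**Correctness.** Without deviations, $\boldsymbol\Lambda_i=\mathbf E_i(h_i)$ with $h_i=\mathbf p^{\mathrm T}\mathbf G_i\mathbf r$. Both conditions in (8) hold.

**The last opening.** Consider either the validity or the privacy experiment. For $i\in\mathcal H$, the pads $\mathbf s_i$ and $\sigma_i$ make $(\mathbf t_i,\tau_i)$ uniform. These pairs are mutually independent. They are also independent of the adversary's earlier view, of $(\mathbf p,\mathbf r)$, and of
$$\Theta=(\boldsymbol\kappa_i,\mathbf u_i,\mathbf w_i,\mathbf Q_i)_{i\in\mathcal H}.$$
By Lemma 1, $\Theta$ is therefore still uniform given $\Xi$ and the adversary's view before the last opening. That view determines the shifts $\mathbf d_i=\hat{\mathbf t}_i-\mathbf t_i$ and $d_i'=\hat\tau_i-\tau_i$. By (6) and (7), the honest part of the last opening is
$$\sum_{i\in\mathcal H}\Big(\mathbf E_i(h_i+\mathbf p^{\mathrm T}\mathbf d_i)+(d'_i-\boldsymbol\kappa_i^{\mathrm T}\mathbf d_i)\mathbf Q_i\Big). \tag{12}$$

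Call the execution *tampered* if $(\mathbf d_i,d_i')\ne(\mathbf 0,0)$ for some $i\in\mathcal H$. For the first such $i$, the coefficient of $\mathbf Q_i$ vanishes with probability at most $1/q$. When it does not vanish, (12) is uniform.

In an untampered execution, (12) equals $\sum_{i\in\mathcal H}\mathbf E_i(h_i)$. Its upper left block is $\boldsymbol\Delta=\operatorname{diag}(\mathbf p^{\mathrm T}\mathbf S_k\mathbf r)_k$.

**Validity.** The shift $\mathbf z$ is fixed before $(\mathbf p,\mathbf r)$ is drawn. Suppose it has at least $b+1$ nonzero blocks. For any fixed nonzero matrix $\mathbf G$,
$$\Pr[\mathbf p^{\mathrm T}\mathbf G\mathbf r=0]\le2/q. \tag{13}$$
Hence $\operatorname{diag}(\mathbf p^{\mathrm T}\mathbf z_k\mathbf r)_k$ has rank at least $b+1$, except with probability $2(b+1)/q$. Assume that it does.

Let $\mathbf Z$ be the shift of the last opening. The active users do not see the honest messages to the server, so $\Theta$ remains uniform when we also condition on $\mathbf Z$.

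In a tampered execution, $\hat{\mathbf E}$ is within distance $1/q$ of uniform. It passes the block test in (8) with probability at most $2/q$.

In an untampered execution, the block test forces the upper left block of $\mathbf Z$ to equal $\operatorname{diag}(\mathbf p^{\mathrm T}\mathbf z_k\mathbf r)_k$. Thus $\operatorname{rank}\mathbf Z\ge b+1$. By Lemma 3, the rank test passes with probability at most $2n/q$.

The total error is at most $2(b+1)/q+2n/q\le2(N+1)/q$.

**Privacy.** The simulator uses $\mathbf S$ in round 2 and uniform pairs $(\mathbf t_i,\tau_i)$ in round 3. Openings for dealers in $\mathcal T$ have honest part zero. The simulation is exact up to this point.

In a tampered execution, the simulator replaces (12) by a uniform matrix. This costs at most $1/q$.

Otherwise it chooses $K\times n$ matrices $\mathbf V,\mathbf V'$ with $\mathbf V\mathbf V'^{\mathrm T}=\boldsymbol\Delta$ whose column spaces both equal $\operatorname{span}\{\mathbf e_k:k\in\mathcal O\}$. It then samples the product in Lemma 2. If no such pair exists, it uses the zero matrix.

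The real matrices $[\mathbf v_i]_{i\in\mathcal H}$ and $[h_i\mathbf v_i]_{i\in\mathcal H}$ have these properties whenever every cluster in $\mathcal O$ has an honest member with $h_i\ne0$. By (13), this fails with probability at most $2|\mathcal O|/q\le2N/q$. When it holds, Lemma 2 makes the simulation exact. The leakage is at most $(2N+1)/q$. □

## Appendix D: Proof of Theorem 3

Call the users outside $\mathcal A$ honest. We show inductively that they remain a clique. Consider an attempt of their component.

**The bad event.** Each masked total equals the sum of the honest messages plus a shift. The shift is determined by the keys and messages of $\mathcal A$. Any $4NY$ distinct vectors $\boldsymbol\nu(\omega)$ are independent. So a vector has at most one representation as a combination of at most $2NY$ of them. Call the identifiers with nonzero coefficients its *support*, taken to be empty if there is no such representation.

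Let $\Sigma$ consist of:

- the support of the registration shift;
- the identifiers that $\mathcal A$ would disclose if registration failed;
- those column supports of size at most $NY$ in the submission shift that $\mathcal A$ would use if registration succeeded.

Before these actions, the active users learn only keys and which branch was taken. Since $\Sigma$ covers both branches, it is independent of the honest identifiers. Also $|\Sigma|\le(J+3)NY$.

The attempt is *bad* if two honest identifiers coincide or one of them lies in $\Sigma$. This has probability at most $(J+4)(NY)^2/q$. Over at most $N^2$ attempts, the probability is at most $\delta$. Assume that no attempt is bad.

**Honest users are never separated.** A disclosure removes no honest user and no edge between honest users.

If registration succeeds, then $\Omega$ contains every honest identifier. Indeed, a missing one would have coefficient $-1$ in the registration shift, and so would lie in $\Sigma$. The functional in case (a) therefore vanishes on every honest message.

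In cases (b) and (c), the columns of the submission shift lie in $\operatorname{span}\boldsymbol\nu(\Omega)$, and their supports avoid the honest identifiers. Thus $\mathbf c_\omega$ is the correct unit vector for every honest $\omega$. The identifier traced in case (b) is then not honest, so that functional also vanishes on every honest message.

Hence tracing preserves the honest clique.

**Validity.** Suppose a component with $b$ active users finishes. Subtract the histograms of its honest members, if it has any. The remainder $\mathbf y$ is a nonnegative integer vector of total $bY$. It satisfies (9) modulo $q$, and hence over the integers, because $q>2BNY$.

By (9), $\mathbf y$ has $Y\sum_ky_k$ nonblank tokens, so $\sum_ky_k\le b$. Its decoded entries satisfy $|g_{kj}|\le By_k$. Block $k$ can therefore be split into $y_k$ integer vectors with entries in $[-B,B]$. So the decoded remainder lies in $b\mathcal X_B$. Summing over the components proves the claim.

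**Privacy.** Take two input assignments that agree on $\mathcal T$ and have the same sum outside $\mathcal T$. The users outside $\mathcal T$ then hold the same number of tokens of each type under both assignments. Fix a type-preserving bijection between these tokens.

We couple the two executions attempt by attempt. If registration fails, use identical randomness. Such an attempt does not depend on the inputs.

If registration succeeds, give matched tokens the same identifier. In each masked sum, the messages $\mathbf m_i$ and $\mathbf m'_i$ of the users outside $\mathcal T$ then have the same total. Fix one such user $i_0$. For every other such user $i$, add $\mathbf m_i-\mathbf m_i'$ to $\mathbf k_{ii_0}$. All masked messages now agree in the two executions.

This change of randomness is a bijection that preserves the registration total, and hence the event that registration succeeds. Together with the identity on failed registrations, it preserves the uniform distribution.

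In an attempt that is not bad, any tracing functional vanishes on all $\mathbf m_i$ and $\mathbf m_i'$ of the sum being traced. So the reported key values agree as well. The pooled views of the server and $\mathcal T$ thus coincide except with probability $\delta$. A simulator can run the protocol on any inputs with the given sum. □
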